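# Second-order convergence of a corrected trust-region SQP-filter algorithm for general nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fletcher, Gould, Leyffer, Toint, and Wächter [*SIAM J. Optim.*, 13 (2002), pp. 635–659] left open the convergence of their trust-region SQP-filter algorithm to second-order critical points. We show that the modified ratio they mention is not enough on its own, and that the question has a positive answer if the trial point is corrected. Their acceptance tests, with switching exponent one, need no change. We allow nonconvex equality and inequality constraints. We assume locally Lipschitz Hessians, bounded iterates, successful restoration, and independent active constraint gradients at feasible points, but not strict complementarity.

With one correction per iteration, some limit point satisfies the weak second-order necessary conditions. Stronger results hold with two corrections, a truncated projected-gradient step, and restoration steps that contract the constraint violation and are at most proportional to it. Then every limit point satisfies these conditions, restoration occurs finitely often, and an approximate weak second-order point is found in $O(\epsilon^{-3/2})$ iterations. The accepted iterates converge quadratically if a limit point satisfies the second-order sufficient condition. A randomized variant that resets the radius satisfies, almost surely and at every limit point, the necessary conditions on the whole critical cone. No nonconvex quadratic program has to be solved globally.

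**Key words.** nonlinear optimization, sequential quadratic programming, filter methods, second-order conditions, evaluation complexity

**AMS subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction.

We study whether a filter method can avoid saddle points of the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge0, \tag{1.1}$$

where $f$ and the components of $c=(c_{\mathcal E},c_{\mathcal I})$ are smooth, possibly nonconvex, functions on $\mathbb R^n$. Let $\ell(x,y)=f(x)-\langle y,c(x)\rangle$. A feasible point $x_*$ is *first-order critical* if there is a multiplier $y_*$ with $\nabla_x\ell(x_*,y_*)=0$, $[y_*]_{\mathcal I}\ge0$, and $[y_*]_ic_i(x_*)=0$ for all $i$.

The *linearized cone* at $x_*$ consists of the vectors $v$ for which $\langle\nabla c_i(x_*),v\rangle$ is zero for equalities and nonnegative for active inequalities. The *critical cone* $\mathcal C_*$ is the part of this cone orthogonal to $\nabla f(x_*)$. A first-order critical point is *weakly second-order critical* if

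$$\langle v,\nabla_{xx}\ell(x_*,y_*)v\rangle\ge0 \tag{1.2}$$

for all $v$ orthogonal to the gradients of the active constraints, equalities included. It is *strongly second-order critical* if (1.2) holds on $\mathcal C_*$.

Filter methods are due to Fletcher and Leyffer [9]. First-order theories for their trust-region SQP versions were given by Fletcher, Leyffer, and Toint [10] and, with approximate subproblem solutions, by Fletcher et al. [8]. The latter paper closes with two questions: fast local convergence, and convergence to second-order critical points. The first was answered for related algorithms by Ulbrich [23], Wächter and Biegler [24], and Shen, Leyffer, and Fletcher [22]. Gonzaga, Karas, and Vanti [12] obtained first-order criticality of all limit points for another filter scheme. Second-order results exist for an unconstrained filter method [13], but we know of none for an SQP-filter method applied to (1.1).

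More is known when a merit function is used. Byrd, Schnabel, and Shultz [3] showed that second-order corrections yield second-order convergence under equality constraints. With inequalities, augmented Lagrangian and stabilized SQP methods reach weakly second-order critical points under constraint qualifications milder than ours [1, 11]. The strong condition is NP-hard to verify [20], and barrier methods can miss it [14].

For equality constraints, Dimou and O'Neill [6] recently combined quadratic convergence with an $O(\epsilon^{-3/2})$ bound, the optimal order for unconstrained second-order methods [4, 21]. They use cubic regularization and an $\ell_1$ penalty. Squared slack variables do not directly extend their result to (1.1). The transfer bounds of Ding and Wright [7] control the multiplier signs only to the curvature tolerance, and second-order sufficiency for the reformulation requires strict complementarity. The recent framework [18] attains unconstrained rates under inequality constraints by working with strictly feasible points.

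We answer the second question of [8] in Theorem 3.6, assuming smoothness, bounded iterates, successful restoration, and linear independence. With a second correction and further conditions on the tangential and restoration steps, we extend the conclusion to every limit point (Theorem 3.9) and, by randomization, to the strong condition (Theorem 3.10). We also obtain both rates of [6] for the general problem (1.1), with infeasible iterates and no penalty parameter (Theorems 4.3 and 4.4).

There are two main obstacles. First, the quadratic model must have a cubic error before the active set is known. We obtain this from a working set chosen by its conditioning. Second, an old filter entry may veto the step that leaves a saddle point. We handle this at first by examining entries of record-low infeasibility, and then by showing that the algorithm eventually decreases a penalty function that it never computes.

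## 2. A class of corrected SQP-filter algorithms.

**2.1. The composite step.** Let $A(x)$ be the Jacobian of $c$, let $\|\cdot\|$ be the Euclidean norm, and set

$$\theta(x)=\max\Big[0,\ \max_{i\in\mathcal E}|c_i(x)|,\ \max_{i\in\mathcal I}-c_i(x)\Big].$$

At the iterate $x_k$ we write $f_k=f(x_k)$, $\theta_k=\theta(x_k)$, and $g_k=\nabla f(x_k)$. The subproblem is

$$\begin{array}{ll}\text{minimize}& m_k(s)=f_k+\langle g_k,s\rangle+\frac12\langle s,H_ks\rangle\\ \text{subject to}& c_{\mathcal E}(x_k)+A_{\mathcal E}(x_k)s=0,\quad c_{\mathcal I}(x_k)+A_{\mathcal I}(x_k)s\ge0,\quad \|s\|\le\Delta_k.\end{array}\tag{2.1}$$

The *normal step* $n_k$ is the least-norm solution of the linearized constraints. As in [8], the subproblem is *compatible* if $n_k$ exists and

$$\|n_k\|\le\kappa_\Delta\Delta_k\min[1,\kappa_\mu\Delta_k^\mu]. \tag{2.2}$$

In that case we take $s_k=n_k+t_k$ with $\|s_k\|\le\Delta_k$, where the *tangential step* $t_k$ belongs to

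$$\mathcal T_k=\{t\mid A_{\mathcal E}(x_k)t=0,\ c_{\mathcal I}(x_k)+A_{\mathcal I}(x_k)(n_k+t)\ge0\}.$$

The tangential and total model decreases are

$$D_k(t)=m_k(n_k)-m_k(n_k+t),\qquad \delta_k=D_k(t_k),\qquad p_k=m_k(0)-m_k(s_k).$$

We keep the first-order measure of [8],

$$\chi_k=\max\{-\langle g_k+H_kn_k,t\rangle\mid t\in\mathcal T_k,\ \|t\|\le1\}.$$

To measure curvature, let $\mathcal N_k(a)$ be the subspace orthogonal to $\nabla c_i(x_k)$ for all $i$ in

$$\mathcal B_k(a)=\mathcal E\cup\{i\in\mathcal I\mid c_i(x_k)+\langle\nabla c_i(x_k),n_k\rangle<a\|\nabla c_i(x_k)\|\}.$$

Define $\tau_k$ as the largest $a\in(0,1]$ such that $\langle v,H_kv\rangle\le-a$ for some unit $v\in\mathcal N_k(a)$, and set $\tau_k=0$ if there is none. The maximum is attained because $\mathcal B_k(\cdot)$ is piecewise constant and left-continuous. Finding it takes at most $|\mathcal I|+1$ eigenvalue computations.

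With $\beta_k=1+\|H_k\|$ and a constant $\kappa_{\rm tmd}>0$, we always require the analogue of the usual Cauchy-point and eigenpoint decrease [5]:

$$\delta_k\ge\kappa_{\rm tmd}\max\Big\{\chi_k\min[\chi_k/\beta_k,\Delta_k],\ \tau_k\min[\tau_k,\Delta_k]^2\Big\}. \tag{2.3}$$

Our stronger results also exclude long steps that gain almost nothing. They require, for a constant $\kappa_{\rm cub}>0$, the condition

$$\delta_k\ge\kappa_{\rm cub}\|t_k\|^3, \tag{2.4}$$

which is familiar from cubic regularization [21]. Section 2.4 shows how to satisfy both.

**2.2. Correcting the step.** It is suggested in [8, section 4] that second-order convergence may involve adding

$$\Theta_k=\sum_i[y_k]_i\langle s_k,\nabla_{xx}c_i(x_k)s_k\rangle$$

to the achieved reduction in the ratio test. The following example, based on the phenomenon observed in [3], shows that this alone does not suffice.

*Example 2.1.* Minimize $u^2+v^2+v^4+z$ subject to $z+2v^2=0$. On the feasible set the objective equals $u^2-v^2+v^4$, so the origin is a saddle point. Its multiplier is $1$.

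At $(u,0,0)$ with $u>0$, this multiplier gives the exact Lagrangian Hessian $\operatorname{diag}(2,-2,0)$. For $\Delta\ge u/2$, the global solutions of (2.1) are

$$s=\big(-u/2,\ \pm\sqrt{\Delta^2-u^2/4},\ 0\big).$$

Start the algorithm of [8] with $\Delta=u/2$. The model is exact along the step and $\Theta_k=0$. The algorithm therefore moves to $(u',0,0)$ with $u'=u/2$, and may double the radius to $2u'$. The next trial point is infeasible and has objective value at least $4u'^2$. It is dominated by the current iterate, and is rejected before any ratio is examined. Dividing the radius by four restores $\Delta=u'/2$. Both updates are allowed by the constants proposed in [8], and the iterates converge to the saddle point.

We therefore correct the trial point. For $\zeta>0$, let

$$\mathcal J(x,\zeta)=\mathcal E\cup\{i\in\mathcal I\mid c_i(x)<\zeta\}.$$

Write $\sigma(M)=\min_{\|y\|=1}\|M^Ty\|$, with $\sigma(M)=\infty$ if $M$ has no rows. Let $\zeta_k$ be the largest $\zeta\in(0,1]$ for which

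$$\theta_k\le\zeta\le\sigma\big(A_{\mathcal J(x_k,\zeta)}(x_k)\big). \tag{2.5}$$

The *working set* is $\mathcal J_k=\mathcal J(x_k,\zeta_k)$, or $\mathcal J_k=\emptyset$ if (2.5) has no solution. This is a version of the classical $\epsilon$-active set device. The set need not converge to the active set.

Abbreviate $\mathcal J=\mathcal J_k$, $A_{\mathcal J}=A_{\mathcal J}(x_k)$, and $A_{\mathcal J}^+=A_{\mathcal J}^T(A_{\mathcal J}A_{\mathcal J}^T)^{-1}$. We choose

$$[y_k]_{\mathcal J}=(A_{\mathcal J}^+)^Tg_k,\qquad [y_k]_i=0\ \ (i\notin\mathcal J),\qquad H_k=\nabla_{xx}\ell(x_k,y_k). \tag{2.6}$$

No sign restriction is placed on $y_k$. Given a step $s$ and a number of corrections $\nu\in\{1,2\}$, the *corrected point* is $z_k(s)=z^\nu$, where

$$z^0=x_k+s,\qquad z^{j+1}=z^j-A_{\mathcal J}^+\big[c_{\mathcal J}(z^j)-c_{\mathcal J}(x_k)-A_{\mathcal J}s\big]. \tag{2.7}$$

Each working constraint is thus steered to the value predicted by its linearization, whether or not that value is zero. A correction costs one constraint evaluation and no new derivatives. If $\mathcal J$ is empty, then $z_k(s)=x_k+s$.

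**2.3. The algorithm.** A point $x$ is *acceptable to* $x_j$ if

$$\theta(x)\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad f(x)\le f_j-\gamma_\theta\theta_j. \tag{2.8}$$

The *filter* is a list of past iterates, and a point is acceptable to the filter if it is acceptable to each of them. Discarding redundant entries as in [8] does not change the acceptable set, so we keep them all.

**Algorithm 2.1: Corrected SQP-filter algorithm.**

**Step 0: Initialization.** Choose $x_0$, $\nu\in\{1,2\}$, $\Delta_{\max}\ge1$, and $\Delta_0\in(0,\Delta_{\max}]$. Choose $0<\gamma_0\le\gamma_1<1<\gamma_2$, $\kappa_\mu>0$, and $\eta,\gamma_\theta,\kappa_\theta,\kappa_\Delta,\mu\in(0,1)$. Starting from an empty filter, perform the following steps for $k=0,1,\dots$.

**Step 1: Restoration.** If (2.1) is compatible, go to Step 2. Otherwise add $x_k$ to the filter. Seek a point $x_{k+1}$ acceptable to the filter and a radius $\Delta_{k+1}\in[\Delta_0,\Delta_{\max}]$ that give a compatible subproblem. Stop if this fails, and otherwise end the iteration.

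**Step 2: Trial point.** Form $H_k$ by (2.6), compute $t_k$ satisfying (2.3), and set $x_k^+=z_k(s_k)$.

**Step 3: Acceptance.** The iteration is *unsuccessful* if $x_k^+$ is unacceptable to the filter or to $x_k$, or if

$$p_k\ge\kappa_\theta\theta_k\quad\text{and}\quad f_k-f(x_k^+)<\eta p_k. \tag{2.9}$$

In that case set $x_{k+1}=x_k$, choose $\Delta_{k+1}\in[\gamma_0\Delta_k,\gamma_1\Delta_k]$, and end the iteration.

**Step 4: Filter update.** If $p_k<\kappa_\theta\theta_k$, add $x_k$ to the filter.

**Step 5: New iterate.** Set $x_{k+1}=x_k^+$ and choose $\Delta_{k+1}\in[\min(\gamma_2\Delta_k,\Delta_{\max}),\Delta_{\max}]$.

The tests are those of [8] with switching exponent $\psi=1$, a value always admissible there. Our radius rules are more specific. We call the lower endpoint in Step 5 the *standard update* and the upper endpoint a *reset*; resets also appear in [10]. We omit an optimality test. A zero step can occur only at a feasible point, and it is then successful.

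**2.4. Computing the tangential step.** Let $R_k=\Delta_k-\|n_k\|\ge(1-\kappa_\Delta)\Delta_k$. The following procedure solves only convex problems and eigenvalue problems.

**Algorithm 2.2: Tangential step.**

**Step 1: Candidates.** Form the following vectors.

- $t^{\rm C}=\min[1,\chi_k/\beta_k,R_k/2]\,v^{\rm C}$, where $v^{\rm C}$ attains $\chi_k$.
- $t^{\rm E}=\min[\tau_k,R_k/2]\,v^{\rm E}$, where $v^{\rm E}$ is a unit vector from the definition of $\tau_k$, signed so that $\langle g_k+H_kn_k,v^{\rm E}\rangle\le0$. If $\tau_k=0$, then $t^{\rm E}=0$.
- Optionally, the projection $t^{\rm R}$ of a given vector $\xi_k$ onto $\mathcal T_k$. Discard it unless $\|t^{\rm R}\|\le R_k/2$ and $D_k(t^{\rm R})\ge\frac12\|t^{\rm R}\|^3$.

Let $t^0$ be a candidate with the largest value of $D_k$.

**Step 2: Descent.** For $j=1,2,\dots$, let $t^j$ be the projection of $t^{j-1}+\nabla D_k(t^{j-1})/\beta_k$ onto $\{t\in\mathcal T_k\mid\|t\|\le R_k\}$. Return $t_k=t^j$ as soon as

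$$\|t^j\|=R_k\quad\text{or}\quad\|t^j-t^{j-1}\|\le\|t^j\|^2/(2\Delta_{\max}).$$

The second stopping rule is modeled on that used for regularized models in [2]. To describe the result, define for $t\in\mathcal T_k$ the residual

$$\omega_k(t)=\min_y\|g_k+H_k(n_k+t)-A(x_k)^Ty\|. \tag{2.10}$$

The minimum is over those $y$ with $y_{\mathcal I}\ge0$ and $y_i[c_i(x_k)+\langle\nabla c_i(x_k),n_k+t\rangle]=0$ for all $i$. Equivalently, $\omega_k(t)$ is the distance from $\nabla D_k(t)$ to the normal cone of $\mathcal T_k$ at $t$.

**Lemma 2.2.** *Algorithm 2.2 terminates. Each of its iterates, including $t^0$, satisfies (2.3) and (2.4), with constants depending only on $\kappa_\Delta$ and $\Delta_{\max}$. If $\|t_k\|<R_k$, then $\omega_k(t_k)\le\beta_k\|t_k\|^2$. If $\delta_k\le R_k^2/32$, then some inner iterate $u_k$ satisfies*

$$\kappa_{\rm cub}\|u_k\|^3\le D_k(u_k)\le\delta_k,\qquad \omega_k(u_k)\le\beta_k\big(\|u_k\|^2+16\delta_k/R_k\big). \tag{2.11}$$

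*Proof.* Denote the scalar factors in $t^{\rm C}$ and $t^{\rm E}$ by $\alpha_{\rm C}$ and $\alpha_{\rm E}$. The first vector lies in $\mathcal T_k$ by convexity, and the second by the definition of $\mathcal B_k(\tau_k)$. Moreover,

$$D_k(t^{\rm C})\ge\tfrac12\alpha_{\rm C}\chi_k\ge\tfrac12\alpha_{\rm C}^3,\qquad D_k(t^{\rm E})\ge\tfrac12\tau_k\alpha_{\rm E}^2\ge\tfrac12\alpha_{\rm E}^3.$$

Hence $t^0$ satisfies (2.3), $\|t^0\|\le R_k/2$, and $D_k(t^0)\ge\frac12\|t^0\|^3$.

Put $e_j=\|t^j-t^{j-1}\|$ and $\kappa=1/(2\Delta_{\max})$. The optimality condition for the projection gives

$$D_k(t^j)-D_k(t^{j-1})\ge\tfrac12e_j^2,\qquad\text{and}\qquad \omega_k(t^j)\le2\beta_ke_j\ \text{ if }\|t^j\|<R_k. \tag{2.12}$$

Thus (2.3) is preserved, and the bound on $\omega_k(t_k)$ follows. If the loop were infinite, then $e_j\to0$ and $\kappa\|t^j\|^2<e_j$, so $D_k(t^j)\to0$. This contradicts $D_k(t^j)\ge\frac12e_1^2>0$.

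Whenever $e_j>\kappa\|t^j\|^2$, the increase in $D_k$ is at least

$$\tfrac12\kappa e_j\|t^j\|^2\ge\tfrac16\kappa\big(\|t^j\|^3-\|t^{j-1}\|^3\big).$$

By induction $D_k(t^j)\ge\frac16\kappa\|t^j\|^3$ for these $j$. The reverse inequality $e_j\le\kappa\|t^j\|^2$ can hold only at the last iterate, and it implies $\|t^j\|\le2\|t^{j-1}\|$. So (2.4) holds throughout with $\kappa_{\rm cub}=\kappa/48$.

Finally, let $\delta_k\le R_k^2/32$. If $\|t_k\|<R_k$, take $u_k=t_k$. Otherwise the last $e_j$ is at most $\sqrt{2\delta_k}\le R_k/4$, so the earlier ones sum to at least $R_k/4$. By (2.12), the smallest of them is at most $8\delta_k/R_k$. The corresponding iterate satisfies (2.11). □

## 3. Convergence to second-order critical points.

Let $\mathcal S$ be the set of successful iterations (those reaching Step 5), and $\mathcal R$ the set of restoration iterations. Let $\mathcal Z$ be the set of iterations at which $x_k$ enters the filter. We call the elements of $\mathcal M=\mathcal S\cup\mathcal R$ *moves*, so that $\mathcal R\subseteq\mathcal Z\subseteq\mathcal M$.

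Three facts follow from the mechanism of the algorithm. Each $x_k$ is acceptable to every $x_j$ with $j\in\mathcal Z$ and $j<k$. No two consecutive iterations lie in $\mathcal R$. Finally, $\theta_j>0$ for $j\in\mathcal Z$, because $\theta_j=0$ gives $n_j=0$ and $p_j=\delta_j\ge0$.

We measure progress by

$$w_k=\delta_k+\theta_k\quad(k\notin\mathcal R),\qquad w_k=\theta_k\quad(k\in\mathcal R),$$

and we use the following assumptions.

**AS1.** The functions $f$ and $c$ have locally Lipschitz second derivatives.

**AS2.** Restoration never fails, and the iterates lie in a compact set $X$.

**AS3.** At each feasible point of $X$, the gradients of the active constraints are linearly independent.

We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $f$, $c$, $X$, and the constants in the algorithm and assumptions. Constants that may also depend on the particular run are identified as such.

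**Lemma 3.1.** *Suppose that AS1–AS3 hold. There is a $\zeta_*\in(0,1]$ such that $\|A_{\mathcal J_k}^+\|\le1/\zeta_*$ for all $k$, and $\mathcal J(x_k,\zeta_*)\subseteq\mathcal J_k$ whenever $\theta_k\le\zeta_*$. In particular, $y_k$ and $H_k$ are bounded. Furthermore,*

$$\theta_k\lesssim\|n_k\|\lesssim\theta_k\quad\text{and}\quad|p_k-\delta_k|\lesssim\theta_k\qquad(k\notin\mathcal R), \tag{3.1}$$

$$\Delta_k^2\lesssim\theta_k\qquad(k\in\mathcal R). \tag{3.2}$$

*Proof.* There is a $\zeta_*\in(0,1]$ such that $\sigma(A_{\mathcal J(x,\zeta_*)}(x))\ge\zeta_*$ for all $x\in X$ with $\theta(x)\le\zeta_*$. If not, take a violating point for each value $1/j$, and extract a convergent subsequence on which the index set is constant. Its limit is feasible and has dependent active gradients, contrary to AS3.

If $\theta_k\le\zeta_*$, then $\zeta_*$ satisfies (2.5). Otherwise every solution of (2.5) exceeds $\zeta_*$. So $\zeta_k\ge\zeta_*$ whenever $\zeta_k$ exists, which proves the first assertions.

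Suppose that $\theta_k$ is small. Set $v_i=c_i(x_k)$ for $i\in\mathcal E$ and $v_i=\min[c_i(x_k),0]$ for $i\in\mathcal J_k\cap\mathcal I$. The step $-A_{\mathcal J_k}^+v$ has norm $O(\theta_k)$ and satisfies the linearized constraints in $\mathcal J_k$. It satisfies the others because their values at $x_k$ are at least $\zeta_*$. Thus $n_k$ exists and $\|n_k\|\lesssim\theta_k$. If (2.2) fails, then $\theta_k\gtrsim\min[\Delta_k,\Delta_k^{1+\mu}]\gtrsim\Delta_k^2$.

When $\theta_k$ is not small, (3.2) and the upper bound on $\|n_k\|$ follow from $\Delta_k\le\Delta_{\max}$. The lower bound on $\|n_k\|$ follows from the linearization of a most violated constraint. Finally, $p_k-\delta_k=m_k(0)-m_k(n_k)=O(\|n_k\|)$. □

The next lemma explains the pairing of (2.6) with (2.7). It does not require $x_k$ to be near a critical point.

**Lemma 3.2.** *Suppose that AS1–AS3 hold. Let $k\notin\mathcal R$, $s\in n_k+\mathcal T_k$, $\|s\|\le\Delta_{\max}$, and $z=z_k(s)$. Then, with $\mathcal J=\mathcal J_k$,*

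$$\|z-x_k-s\|\lesssim\|s\|^2,\qquad|f(z)-m_k(s)|\lesssim\|s\|^3, \tag{3.3}$$

$$\|c_{\mathcal J}(z)-c_{\mathcal J}(x_k)-A_{\mathcal J}s\|\lesssim\|s\|^{\nu+2},\qquad\theta(z)\lesssim\|s\|^{\nu+2}. \tag{3.4}$$

*Proof.* Let $h^j$ be the bracket in (2.7). Then

$$h^0_i=\tfrac12\langle s,\nabla_{xx}c_i(x_k)s\rangle+O(\|s\|^3).$$

Since $A_{\mathcal J}(z^{j+1}-z^j)=-h^j$, we have

$$h^{j+1}=c_{\mathcal J}(z^{j+1})-c_{\mathcal J}(z^j)-A_{\mathcal J}(z^{j+1}-z^j).$$

By induction, the points $z^j$ lie within $O(\|s\|)$ of $x_k$, and $\|h^{j+1}\|\lesssim\|s\|\,\|h^j\|\lesssim\|s\|^{j+3}$. This proves the first bound in (3.4). It also gives $z-x_k-s=-A_{\mathcal J}^+h^0+O(\|s\|^3)$, and hence

$$f(z)=f_k+\langle g_k,s\rangle+\tfrac12\langle s,\nabla_{xx}f(x_k)s\rangle-\langle(A_{\mathcal J}^+)^Tg_k,h^0\rangle+O(\|s\|^3).$$

By (2.6), the right-hand side is $m_k(s)+O(\|s\|^3)$. This proves (3.3).

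If $\|s\|$ is small, so is $\theta_k$, because $\theta_k\lesssim\|n_k\|\le\|s\|$. The constraints outside $\mathcal J$ are then inequalities with $c_i(x_k)\ge\zeta_*$, and they still hold at $z$. Those in $\mathcal J$ are violated by at most $\|h^\nu\|$. If $\|s\|$ is not small, the last bound in (3.4) holds because $\theta(z)$ is bounded. □

We now relate $w_k$ to criticality.

**Lemma 3.3.** *Suppose that AS1–AS3 hold, and consider a subsequence of iterations outside $\mathcal R$ along which $x_k\to x_*$ and $\theta_k\to0$. Along this subsequence the following hold.*

*(a) $\operatorname{dist}(v,\mathcal T_k)\to0$ for every sufficiently short $v$ in the linearized cone at $x_*$.*

*(b) If $x_*$ is first-order critical, then $y_k\to y_*$ and $H_k\to\nabla_{xx}\ell(x_*,y_*)$.*

*(c) If $w_k/\Delta_k^2\to0$, then $x_*$ is weakly second-order critical.*

*Proof.* Let $\mathcal A$ be the active set at $x_*$, and note that $n_k\to0$. For any $v$, the vectors

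$$v_k=v+A_{\mathcal A}(x_k)^+[A_{\mathcal A}(x_*)-A_{\mathcal A}(x_k)]v \tag{3.5}$$

tend to $v$ and satisfy $A_{\mathcal A}(x_k)v_k=A_{\mathcal A}(x_*)v$. If $v$ is short and lies in the linearized cone, then $v_k\in\mathcal T_k$ for large $k$. This proves (a).

For large $k$ we have $\mathcal A\subseteq\mathcal J_k$ by Lemma 3.1. Thus $y_k-y_*$ vanishes outside $\mathcal J_k$, and on $\mathcal J_k$ it equals $(A_{\mathcal J_k}^+)^T\nabla_x\ell(x_k,y_*)$. This tends to zero, proving (b).

In case (c), condition (2.3) and the boundedness of $\beta_k$ and $\Delta_k$ give $\chi_k\to0$ and $\tau_k\to0$. By (a), $\langle\nabla f(x_*),v\rangle\ge0$ on the linearized cone. Farkas' lemma shows that $x_*$ is first-order critical.

Suppose that a unit vector $v$ satisfies $A_{\mathcal A}(x_*)v=0$ and violates (1.2). Choose $a\in(0,1]$ so small that the left-hand side of (1.2) is less than $-a$ and $c_i(x_*)>a\|\nabla c_i(x_*)\|$ for $i\notin\mathcal A$. For large $k$ we then have $\mathcal B_k(a)\subseteq\mathcal A$, so (3.5) belongs to $\mathcal N_k(a)$. By (b), $\tau_k\ge a$ for large $k$, a contradiction. □

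The following is a quantitative form of [8, Lemma 3.3].

**Lemma 3.4.** *Suppose that AS1 and AS2 hold. For every $\epsilon\in(0,1]$,*

$$\sum_{k\in\mathcal Z,\ \theta_k\ge\epsilon}\theta_k\lesssim1+|\log\epsilon|.$$

*In particular, $\theta_k\to0$ along $\mathcal Z$ if this set is infinite.*

*Proof.* Consider the entries whose violations lie in one interval $((1-\gamma_\theta)a,a]$. If $j<k$ are two of them, the first alternative in (2.8) fails for $x_k$, and so $\gamma_\theta\theta_j\le f_j-f_k$. Summing over consecutive entries shows that their violations total at most

$$(\max_Xf-\min_Xf)/\gamma_\theta+\max_X\theta.$$

The range $[\epsilon,\max_X\theta]$ is covered by $O(1+|\log\epsilon|)$ such intervals. □

We say that an entry $j\in\mathcal Z$ with $j<k$ *blocks* iteration $k$ if $x_k^+$ is unacceptable to $x_j$. By (3.4), this implies

$$\theta_j\lesssim\|s_k\|^3\quad\text{and}\quad f(x_k^+)>f_j-\gamma_\theta\theta_j. \tag{3.6}$$

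**Lemma 3.5.** *Suppose that AS1–AS3 hold.*

*(a) If $k\in\mathcal S\setminus\mathcal Z$, then $w_k\lesssim f_k-f_{k+1}$. If $k\in\mathcal Z$, then $w_k\lesssim\theta_k$.*

*(b) If iteration $k$ is unsuccessful and not blocked, then $w_k\lesssim\|s_k\|^3$.*

*Proof.* By (3.1), $p_k\ge\kappa_\theta\theta_k$ implies $w_k\lesssim p_k$, and the opposite inequality implies $w_k\lesssim\theta_k$. This gives (a).

If (2.9) holds, then $(1-\eta)p_k<f(x_k^+)-m_k(s_k)\lesssim\|s_k\|^3$, and (b) follows. The remaining possibility is that $x_k^+$ is unacceptable to $x_k$. Then $\theta_k\lesssim\|s_k\|^3$ by (3.4), and

$$p_k<\gamma_\theta\theta_k+f(x_k^+)-m_k(s_k)\lesssim\|s_k\|^3.$$

We conclude using (3.1). □

This is enough to answer the question raised in [8]. One correction suffices, and any steps satisfying (2.3) may be used, including global solutions of (2.1).

**Theorem 3.6.** *Suppose that AS1–AS3 hold and $\nu\in\{1,2\}$. Then the iterates of Algorithm 2.1 have a weakly second-order critical limit point.*

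*Proof.* By Lemma 3.3, it suffices to find a subsequence outside $\mathcal R$ on which $w_k/\Delta_k^2\to0$.

Suppose first that $\mathcal Z$ is infinite. By Lemma 3.4, infinitely many $k\in\mathcal Z$ satisfy $\theta_k\le\theta_j$ for all earlier $j\in\mathcal Z$. We claim that, for these $k\ge1$,

$$\theta_k\lesssim\Delta_k^3. \tag{3.7}$$

If $k-1\in\mathcal R$, this follows from $\Delta_k\ge\Delta_0$. If $k-1\in\mathcal S$, it follows from (3.4) and $\Delta_k\ge\Delta_{k-1}$. Otherwise $\theta_k=\theta_{k-1}$ and $\Delta_k\ge\gamma_0\Delta_{k-1}$. We then use Lemma 3.5(b) or, if an entry $j$ blocks iteration $k-1$, the bounds $\theta_k\le\theta_j\lesssim\Delta_{k-1}^3$.

Together, (3.2) and (3.7) would bound $\theta_k$ away from zero. Hence only finitely many of these $k$ belong to $\mathcal R$. For the others, $w_k\lesssim\theta_k\lesssim\theta_k^{1/3}\Delta_k^2$, as required.

Now suppose that $\mathcal Z$, and therefore $\mathcal R$, is finite. If $\liminf\Delta_k=0$, there is a subsequence of unsuccessful iterations with $\Delta_k\to0$. By (3.6), they are eventually not blocked, so $w_k\lesssim\Delta_k^3$ along it. If $\Delta_k$ is bounded away from zero, then $\mathcal S$ is infinite. Since $f$ is bounded below on $X$, Lemma 3.5(a) gives $w_k\to0$ along $\mathcal S$. □

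Other limit points need not be even first-order critical. To see this, minimize $\varphi(u)=u^4-\frac8{15}u^5$ subject to $e^z-1=0$. Take $\Delta_0=\Delta_{\max}=2$ and $\eta\le0.7$, and start from $(0,z_0)$ with $z_0>0$ small. The values $z_k$ stay positive and decrease quadratically, so the filter accepts every trial point. At $u=0$ the model is constant, and moving to $u=1$ solves (2.1) globally. Since $\varphi'(1)=\varphi''(1)=4/3$, the next step returns to $u=0$, with reduction ratio $0.7$. The noncritical point $(1,0)$ is thus a limit point.

Condition (2.4) excludes such steps. We must also prevent restoration from undoing earlier progress, for which we borrow a condition from inexact restoration methods [19].

**AS4.** There is a $\kappa_{\rm res}>0$ such that, for all $k\in\mathcal R$,
$$\theta_{k+1}\le(1-\gamma_\theta)\theta_k\quad\text{and}\quad\|x_{k+1}-x_k\|\le\kappa_{\rm res}\theta_k.$$

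Under AS2, the second inequality matters only when $\theta_k$ is small. Under AS3, AS4 can then be met by repeating normal steps.

**Lemma 3.7.** *Suppose that AS1–AS4 and (2.4) hold. Let*

$$W_N=\sum_{k\in\mathcal M,\,k<N}w_k,\qquad V_N=\sum_{k\in\mathcal Z,\,k<N}\theta_k.$$

*Then $W_N\lesssim1+V_N$. If $\nu=2$, then $W_N\lesssim1$ for all $N$.*

*Proof.* By (2.4) and (3.1), $\|s_k\|^3\lesssim w_k$ for $k\notin\mathcal R$. For $k\in\mathcal S\cap\mathcal Z$, the bounds (3.1), (3.3), and Lemma 3.5(a) therefore give $f_{k+1}-f_k\lesssim\theta_k$. For $k\in\mathcal R$, the same follows from AS4. Using Lemma 3.5(a) again, we find $\kappa_1,\kappa_2>0$ with

$$f_{k+1}\le f_k-\kappa_1w_k+\kappa_2\theta_k\mathbf 1_{\mathcal Z}(k)\qquad(k\in\mathcal M). \tag{3.8}$$

Summation proves the first claim.

Let $\nu=2$. By (3.4),

$$\theta_{k+1}\lesssim w_k^{4/3}\qquad(k\in\mathcal S). \tag{3.9}$$

For $k\in\mathcal Z$, let $k'$ be the last move before $k$, so that $\theta_k=\theta_{k'+1}$. It exists for all but at most one $k$, and the map $k\mapsto k'$ is injective. If $k'\in\mathcal R$, then $k'\in\mathcal Z$ and $\theta_k\le(1-\gamma_\theta)\theta_{k'}$. If $k'\in\mathcal S$, then (3.9) gives $\theta_k\lesssim\theta_k^{1/4}w_{k'}$.

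Apply these bounds to the entries with $\theta_k<\epsilon$, and Lemma 3.4 to the others. The result is

$$\gamma_\theta V_N\lesssim1+|\log\epsilon|+\epsilon^{1/4}W_N.$$

Substitute this in the first claim, and fix $\epsilon$ small enough to absorb the last term. □

We can now show that the memory of the filter is eventually harmless.

**Lemma 3.8.** *Suppose that AS1–AS4 and (2.4) hold and $\nu=2$. Then $\theta_k\to0$, $\|x_{k+1}-x_k\|\to0$, and $\mathcal R$ is finite. Moreover, there are $k_0$ and $\kappa_{\rm rej}>0$, possibly depending on the run, such that*

$$w_k\le\kappa_{\rm rej}\|s_k\|^3\quad\text{for every unsuccessful }k\ge k_0. \tag{3.10}$$

*Proof.* If $\mathcal M$ is infinite, then $w_k\to0$ along $\mathcal M$ by Lemma 3.7, and both limits follow. If it is finite, then $x_k$ is eventually constant and $\theta_k\lesssim\|n_k\|\le\Delta_k\to0$.

Let $\kappa_3$ be such that $|p_k-\delta_k|\le\kappa_3\theta_k$ in (3.1), and define

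$$\Lambda=\max[\kappa_2/\gamma_\theta,\ \kappa_3+1],\qquad\Phi_k=f_k+\Lambda\theta_k.$$

By AS4 and (3.9), every move satisfies $\theta_{k+1}\le(1-\gamma_\theta)\theta_k+Cw_k^{4/3}$. With (3.8), this gives

$$\Phi_{k+1}-\Phi_k\le-\kappa_1w_k+\Lambda Cw_k^{4/3}\qquad(k\in\mathcal M).$$

Hence $\Phi_k$ is nonincreasing from some index $k_0$ on.

Let $k\ge k_0$ be unsuccessful. By Lemma 3.5(b), we may assume that an entry $j$ blocks it. If $j<k_0$, then (3.6) bounds $\|s_k\|$ away from zero, and (3.10) holds because $w_k$ is bounded. If $j\ge k_0$, then (3.6) and $\Phi_j\ge\Phi_k$ yield

$$f(x_k^+)>\Phi_j-(\Lambda+\gamma_\theta)\theta_j\ge f_k+\Lambda\theta_k-C\|s_k\|^3.$$

On the other hand, (3.3) gives

$$f(x_k^+)\le f_k-\delta_k+\kappa_3\theta_k+C\|s_k\|^3.$$

Since $\Lambda\ge\kappa_3+1$, these two inequalities prove (3.10).

Finally, let $k\in\mathcal R$ with $k>k_0$. Then $k-1\notin\mathcal R$, so (3.4) or (3.10) gives $\theta_k\le C'\Delta_k^3$, with $C'$ depending on the run. Together with (3.2), this bounds $\theta_k$ away from zero. Hence $\mathcal R$ is finite. □

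**Theorem 3.9.** *Suppose that AS1–AS4 and (2.4) hold and $\nu=2$. Then Algorithm 2.1 uses restoration finitely often, and every limit point of its iterates is weakly second-order critical.*

*Proof.* The first claim is part of Lemma 3.8. Suppose that a limit point $x_*$ violates the second. By Lemma 3.3(c), there are $\rho,\kappa>0$ such that $w_k\ge\kappa\Delta_k^2$ for all large $k$ with $\|x_k-x_*\|\le2\rho$. Call these iterations *near*.

By (3.10), an unsuccessful near iteration has $\Delta_k\ge\kappa/\kappa_{\rm rej}$. Every run of such iterations therefore ends in a successful near iteration with radius at least $\gamma_0\kappa/\kappa_{\rm rej}$. By Lemma 3.7, however, $\Delta_k\to0$ along successful near iterations. Thus all sufficiently late near iterations are successful, and their radii tend to zero.

Fix a small $\epsilon\in(0,\Delta_{\max}/\gamma_2)$. Choose $k$ with $\|x_k-x_*\|\le\rho$, so large that all near iterations from $k$ on are successful and have radius at most $\epsilon$. If iterations $k,\dots,j$ are near, their radii grow by a factor of at least $\gamma_2$ each time. Therefore

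$$\|x_{j+1}-x_k\|\lesssim\sum_{i=k}^j\Delta_i\le\frac{\gamma_2\,\epsilon}{\gamma_2-1}.$$

For small enough $\epsilon$, iteration $j+1$ is again near. By induction the radii grow without bound, which is impossible. □

To reach the whole critical cone, we activate the optional candidate in Algorithm 2.2. Call iteration $k$ *fresh* if $k=0$ or $k-1\in\mathcal M$. At fresh iterations we draw $\xi_k$ from the standard normal distribution on $\mathbb R^n$, independently of the past. At other iterations we keep $\xi_k=\xi_{k-1}$. All remaining choices are measurable functions of the history.

**Theorem 3.10.** *Let Algorithm 2.1 use $\nu=2$, the randomized Algorithm 2.2, and the reset $\Delta_{k+1}=\Delta_{\max}$ in Step 5. For almost every run in which AS1–AS4 hold, every limit point is strongly second-order critical.*

*Proof.* We first show that $\mathcal M$ is infinite. Otherwise $x_k$ is eventually constant and, by Theorem 3.9, weakly second-order critical. Then $n_k=0$, $y_k=y_*$, and $\chi_k=\tau_k=0$. As $\Delta_k\to0$, the fixed candidate $t^{\rm R}$ is either zero or eventually discarded. Algorithm 2.2 then returns zero and the iteration is successful, a contradiction. So every limit point is also a limit point along fresh iterations.

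Let $U$ and $V$ be open balls with rational centers and radii. By the conditional Borel–Cantelli lemma, the following holds almost surely: if $x_k\in U$ for infinitely many fresh $k$, then $(x_k,\xi_k)\in U\times V$ for infinitely many fresh $k$. There are countably many pairs of balls. Hence, almost surely, $(x_*,\xi)$ is a limit point of the fresh pairs $(x_k,\xi_k)$ for every limit point $x_*$ and every $\xi\in\mathbb R^n$. Fix such a run.

Every limit point is first-order critical by Theorem 3.9. Suppose that one of them has a unit vector $v\in\mathcal C_*$ with $\langle v,\nabla_{xx}\ell(x_*,y_*)v\rangle=-4\lambda<0$. Choose $\alpha\in(0,\lambda/4]$ so small that Lemma 3.3(a) applies to $\alpha v$ and

$$\bar\Delta:=\frac{4\alpha}{1-\kappa_\Delta}\le\min\Big[\Delta_{\max},\ \gamma_0\big(\lambda\alpha^2/\kappa_{\rm rej}\big)^{1/3}\Big]. \tag{3.11}$$

Take fresh iterations with $(x_k,\xi_k)\to(x_*,\alpha v)$. By Lemma 3.3(a) and (b), $t^{\rm R}\to\alpha v$ and $D_k(t^{\rm R})\to2\lambda\alpha^2$. For large such $k$, therefore,

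$$\|t^{\rm R}\|\le2\alpha,\qquad D_k(t^{\rm R})\ge\lambda\alpha^2\ge\tfrac12\|t^{\rm R}\|^3.$$

Also $\Delta_k=\Delta_{\max}$, because $\mathcal R$ is finite.

The candidate $t^{\rm R}$ is unchanged at all iterations $j\ge k$ up to and including the next move. Whenever $\Delta_j\ge\bar\Delta$, it is retained, and so $w_j\ge\lambda\alpha^2$. If such an iteration is unsuccessful, (3.10) and (3.11) give $\Delta_{j+1}\ge\bar\Delta$. The next move therefore has $w_j\ge\lambda\alpha^2$. This happens infinitely often, contradicting Lemma 3.7. □

We claim no rate for the strong condition. In view of [20], one that is polynomial in the dimension should not be expected.

One might hope to replace AS3 by the bound $\|n_k\|=O(\theta_k)$ assumed in [8]. That bound alone does not ensure even first-order criticality. Minimize $u$ subject to $e^z-1=0$ and $u(e^z-1)=0$, starting from $(0,z_0)$ with $z_0>0$ small. The only solution of the linearized constraints is Newton's step in $z$, and $\|n_k\|\le\theta_k$. These steps are accepted and converge to the origin, which is not critical. The passage to the limit in [8, Lemma 3.2] thus also needs a constraint qualification, such as the one used there to motivate the bound.

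## 4. Rates of convergence.

We now compute $t_k$ by Algorithm 2.2, with or without the optional candidate. Both rates rest on the following passage from the subproblem to (1.1).

**Lemma 4.1.** *Suppose that AS1–AS3 hold and $r\ge0$ is sufficiently small. Let $k\notin\mathcal R$ and $u\in\mathcal T_k$ satisfy $\theta_k\le r$, $\|u\|\le r$, and $\omega_k(u)\le r^2$. Let $y$ attain the minimum defining $\omega_k(u)$, and let $z=z_k(n_k+u)$. Then $y_{\mathcal I}\ge0$ and*

$$\|z-x_k\|+\|y-y_k\|\lesssim r,\qquad\|\nabla_x\ell(z,y)\|\lesssim r^2,\qquad\theta(z)+\sum_{y_i\ne0}|c_i(z)|\lesssim r^{\nu+2}. \tag{4.1}$$

*If also $\tau_k\le r$ and $r>0$, then, for a constant $C$,*

$$\langle v,\nabla_{xx}\ell(z,y)v\rangle\ge-Cr\|v\|^2\quad\text{whenever }A_{\mathcal J(z,Cr)}(z)v=0. \tag{4.2}$$

*Proof.* Put $s=n_k+u$ and $\mathcal J=\mathcal J_k$. Then $\|s\|\lesssim r$ and $\|z-x_k\|\lesssim r$. If $y_i\ne0$, the $i$th linearized constraint vanishes at $s$. Hence $|c_i(x_k)|\lesssim r$, and $i\in\mathcal J$ by Lemma 3.1. The last bound in (4.1) now follows from (3.4). Next,

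$$[y-y_k]_{\mathcal J}=(A_{\mathcal J}^+)^T\big(A(x_k)^Ty-g_k\big)=O(r).$$

Consequently $\nabla_{xx}\ell(x_k,y)=H_k+O(r)$, and (3.3) gives

$$\nabla_x\ell(z,y)=g_k-A(x_k)^Ty+H_ks+O(r^2)=O(r^2).$$

For (4.2), let $\mathcal B=\mathcal B_k(2r)$. Since $\tau_k<2r\le1$, the curvature of $H_k$ on $\mathcal N_k(2r)$ is at least $-2r$. The inequality constraints in $\mathcal B$ have values $O(r)$ at both $x_k$ and $z$. Thus $\mathcal B\subseteq\mathcal J\cap\mathcal J(z,Cr)$ for a suitable $C$.

If $v$ is a unit vector with $A_{\mathcal B}(z)v=0$, then $\|A_{\mathcal B}(x_k)v\|\lesssim r$. As $\sigma(A_{\mathcal B}(x_k))\ge\zeta_*$, the vector $v$ lies within $O(r)$ of $\mathcal N_k(2r)$. Finally, $\nabla_{xx}\ell(z,y)=H_k+O(r)$, and (4.2) follows after increasing $C$. □

**Lemma 4.2.** *Suppose that AS1–AS3 hold and Algorithm 2.2 is used. For each $\kappa\ge1$ there are $C,r_0>0$ with the following property. If $k\notin\mathcal R$, $0<r\le r_0$, $w_k\le\kappa r^3$, and $\Delta_k\ge r/\kappa$, then the inner iterate $u_k$ of (2.11) exists, and*

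$$\max[\theta_k,\|u_k\|,\tau_k]\le Cr,\qquad\omega_k(u_k)\le(Cr)^2.$$

*Proof.* We have $R_k\ge(1-\kappa_\Delta)r/\kappa$, so $\delta_k\le R_k^2/32$ for small $r$. The bounds on $u_k$ and $\omega_k(u_k)$ follow from (2.11), and $\theta_k\le w_k$. Either $\tau_k\le r/\kappa$, or (2.3) gives $\kappa_{\rm tmd}\tau_k(r/\kappa)^2\le\kappa r^3$. □

We call a pair $(z,y)$ *$\epsilon$-critical* if $y_{\mathcal I}\ge0$,

$$\|\nabla_x\ell(z,y)\|\le\epsilon,\qquad\theta(z)+\sum_{y_i\ne0}|c_i(z)|\le\epsilon^{1+\nu/2},$$

and $\langle v,\nabla_{xx}\ell(z,y)v\rangle\ge-\sqrt\epsilon\,\|v\|^2$ whenever $A_{\mathcal J(z,\sqrt\epsilon)}(z)v=0$. As in the unconstrained method of Hamad and Hinder [16], the point we certify need not be an accepted iterate.

**Theorem 4.3.** *Suppose that AS1–AS4 hold and Algorithm 2.2 is used. For every sufficiently small $\epsilon>0$ there is an iteration $K$ at which $z_K(n_K+u_K)$, with a multiplier attaining $\omega_K(u_K)$, is $\epsilon$-critical. The number of moves before $K$ is*

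$$O(\epsilon^{-3/2})\ \text{ if }\nu=2,\qquad O(\epsilon^{-3/2}|\log\epsilon|)\ \text{ if }\nu=1.$$

*With the standard radius update, $K$ satisfies the same bounds. With any other choice in Step 5, it satisfies them with an additional factor $|\log\epsilon|$.*

*Proof.* Let $r\in(0,\frac12]$. Let $K\le\infty$ be the first index outside $\mathcal R$ with $w_K\le r^3$. We claim that, for a sufficiently small constant $\kappa_4\le\min[1,\Delta_0]$,

$$\Delta_k\ge\kappa_4r\qquad(k\le K). \tag{4.3}$$

We argue by induction. Only an unsuccessful iteration $k<K$ could destroy the bound. An earlier filter entry $j\in\mathcal S$ has $\theta_j\gtrsim w_j>r^3$ by Lemma 3.5(a). An earlier entry $j\in\mathcal R$ has $\theta_j\gtrsim\kappa_4^2r^2$ by (3.2) and the induction hypothesis. Lemma 3.5(b) and (3.6) therefore give $\Delta_k^3\gtrsim\kappa_4^2r^3$, whether or not iteration $k$ is blocked. The implied constant does not depend on $\kappa_4$. Hence $\Delta_{k+1}\gtrsim\kappa_4^{2/3}r$, which proves (4.3) once $\kappa_4$ is fixed small enough.

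It follows that every move before $K$ has $w_k\gtrsim r^3$, every filter entry has $\theta_k\gtrsim r^3$, and every restoration has $w_k\gtrsim r^2$. Put $L=1$ if $\nu=2$ and $L=|\log r|$ if $\nu=1$. Lemmas 3.4 and 3.7 give $W_N\lesssim L$ for all finite $N\le K$. There are thus $O(Lr^{-3})$ moves before $K$, of which $O(Lr^{-2})$ are restorations.

By (4.3), each run of unsuccessful iterations has length $O(|\log r|)$. So $K$ is finite and $K=O(Lr^{-3}|\log r|)$.

With the standard update, $\log\Delta_k$ rises by at most $\log\gamma_2$ at a successful iteration and by $O(|\log r|)$ at a restoration. It falls by at least $|\log\gamma_1|$ at every other iteration. Hence

$$K=O\big(Lr^{-3}+Lr^{-2}|\log r|\big)=O(Lr^{-3}).$$

Lemmas 4.2 and 4.1 apply at iteration $K$. Taking $r$ to be a sufficiently small fixed multiple of $\sqrt\epsilon$ completes the proof. □

Outside restoration, each iteration uses a bounded number of function and derivative evaluations, even if the candidate pair is tested every time. The theorem counts a restoration as one iteration. It does not count the work in Algorithm 2.2, which needs no evaluations.

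We turn to the local rate. Suppose that a first-order critical point $x_*\in X$ satisfies the second-order sufficient condition

$$\langle v,\nabla_{xx}\ell(x_*,y_*)v\rangle>0\quad\text{for all }v\in\mathcal C_*\setminus\{0\}. \tag{4.4}$$

We use two standard consequences of (4.4) and AS3 (see [15] and [17, Chapter 1]). There is a constant $C$ such that, for all $(x,y)$ near $(x_*,y_*)$ with $y_{\mathcal I}\ge0$,

$$\|x-x_*\|\le C\big(\|\nabla_x\ell(x,y)\|+\|c_{\mathcal E}(x)\|+\|\min[y_{\mathcal I},c_{\mathcal I}(x)]\|\big), \tag{4.5}$$

$$\|x-x_*\|^2\le C\max[f(x)-f(x_*),\ \theta(x)]. \tag{4.6}$$

Neither requires strict complementarity.

**Theorem 4.4.** *Suppose that AS1–AS4 hold, $\nu=2$, and Algorithm 2.2 is used. If a limit point $x_*$ satisfies (4.4), then $x_k\to x_*$. The radii are bounded away from zero, the number of consecutive unsuccessful iterations is bounded, and*

$$\|x_{k+1}-x_*\|=O(\|x_k-x_*\|^2)\qquad(k\in\mathcal S,\ k\to\infty).$$

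*Proof.* Constants in this proof may depend on the run. By AS3, the multipliers of critical points close to $x_*$ are close to $y_*$. So (4.5) shows that $x_*$ is an isolated critical point. By Theorem 3.9, it is an isolated limit point. The iterates are bounded and $\|x_{k+1}-x_k\|\to0$, so their limit set is connected. Hence $x_k\to x_*$, and $y_k\to y_*$ by Lemma 3.3(b).

Suppose that $r=\|s_k\|$ tends to zero along a subsequence of unsuccessful iterations. Then $0<r\le\Delta_k$, and $w_k=O(r^3)$ by (3.10). Lemmas 4.2 and 4.1 provide $z=z_k(n_k+u_k)$ and $y$ satisfying (4.1). From (4.5) we obtain $\|z-x_*\|=O(r^2)$. Using (4.1) again, and $y_{\mathcal I}\ge0$, we find

$$f(z)=\ell(z,y)+O(r^4)=\ell(x_*,y)+O(r^4)\le f(x_*)+O(r^4).$$

By (2.11) and (3.1), the values $m_k(0)$, $m_k(n_k+u_k)$, and $m_k(s_k)$ differ by $O(w_k)$. Lemma 3.2 therefore shows that both $f(x_k)$ and $f(x_k^+)$ are at most $f(x_*)+O(r^3)$. Both points also have violation $O(r^3)$. By (4.6), both lie within $O(r^{3/2})$ of $x_*$. This contradicts $\|x_k^+-x_k\|=r+O(r^2)$.

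Thus the lengths of unsuccessful steps are bounded away from zero, and so are the radii. Since $\Delta_k\le\Delta_{\max}$, runs of unsuccessful iterations have bounded length.

Along $\mathcal S$ we have $t_k\to0$ by (2.4) and Lemma 3.7. Eventually $\|t_k\|<R_k$, so $\omega_k(t_k)\le\beta_k\|t_k\|^2$ by Lemma 2.2. Moreover, $\|n_k\|\le\|s_k\|$ gives $\|t_k\|\le2\|s_k\|$ and $\theta_k=O(\|s_k\|)$. Apply Lemma 4.1 with $u=t_k$ and $r$ a fixed multiple of $\|s_k\|$. Then (4.5) and (3.3) yield

$$\|x_{k+1}-x_*\|=O(\|s_k\|^2)=O\big(\|x_k-x_*\|^2+\|x_{k+1}-x_*\|^2\big).$$

For large $k$, the last term can be absorbed on the left. □

## 5. Conclusion and perspectives.

The acceptance tests of [8] are compatible with second-order convergence, provided that the trial point follows the curvature of the constraints. Without a correction, the algorithm can converge to a saddle point even with exact Hessians and global subproblem solutions. With one correction and AS1–AS3, it has a weakly second-order critical limit point. With two corrections, Algorithm 2.2, and AS4, this holds at every limit point, the iteration bound has the optimal unconstrained order, and convergence to a point satisfying (4.4) is quadratic. Resetting the radius and adding a random projection yields the strong condition almost surely.

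Three questions remain. We do not know whether the second correction is needed in Theorems 3.9, 3.10, and 4.4, or whether the logarithm for $\nu=1$ in Theorem 4.3 is attained. We have treated only the switching exponent $\psi=1$. Finally, linear independence is what allows a single quadratic model to be accurate in Lemma 3.2, and a theory under weaker constraint qualifications would need a substitute for that lemma.

## REFERENCES

[1] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, *Second-order negative-curvature methods for box-constrained and general constrained optimization*, Comput. Optim. Appl., 45 (2010), pp. 209–236.

[2] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, and Ph. L. Toint, *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program., 163 (2017), pp. 359–368.

[3] R. H. Byrd, R. B. Schnabel, and G. A. Shultz, *A trust region algorithm for nonlinearly constrained optimization*, SIAM J. Numer. Anal., 24 (1987), pp. 1152–1170.

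[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020), pp. 71–120.

[5] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[6] N. Dimou and M. J. O'Neill, *A Sequential Cubic Programming Method with Second-Order Complexity Guarantees for Equality Constrained Optimization*, preprint, arXiv:2604.02747, 2026.

[7] L. Ding and S. J. Wright, *On Squared-Variable Formulations*, preprint, arXiv:2310.01784, 2023.

[8] R. Fletcher, N. I. M. Gould, S. Leyffer, Ph. L. Toint, and A. Wächter, *Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming*, SIAM J. Optim., 13 (2002), pp. 635–659.

[9] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Math. Program., 91 (2002), pp. 239–269.

[10] R. Fletcher, S. Leyffer, and Ph. L. Toint, *On the global convergence of a filter-SQP algorithm*, SIAM J. Optim., 13 (2002), pp. 44–59.

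[11] P. E. Gill, V. Kungurtsev, and D. P. Robinson, *A stabilized SQP method: Global convergence*, IMA J. Numer. Anal., 37 (2017), pp. 407–443.

[12] C. C. Gonzaga, E. Karas, and M. Vanti, *A globally convergent filter method for nonlinear programming*, SIAM J. Optim., 14 (2003), pp. 646–669.

[13] N. I. M. Gould, C. Sainvitu, and Ph. L. Toint, *A filter-trust-region method for unconstrained optimization*, SIAM J. Optim., 16 (2005), pp. 341–357.

[14] N. I. M. Gould and Ph. L. Toint, *A note on the convergence of barrier algorithms to second-order necessary points*, Math. Program., 85 (1999), pp. 433–438.

[15] W. W. Hager and M. S. Gowda, *Stability in the presence of degeneracy and error estimation*, Math. Program., 85 (1999), pp. 181–192.

[16] F. Hamad and O. Hinder, *A consistently adaptive trust-region method*, in Advances in Neural Information Processing Systems 35, 2022.

[17] A. F. Izmailov and M. V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, Cham, 2014.

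[18] *LUR Framework: Solving Nonconvex Inequality-Constrained Problems with Unconstrained Algorithms at Their Optimal Rates*, preprint, arXiv:2612.12556, 2026.

[19] J. M. Martínez, *Inexact-restoration method with Lagrangian tangent decrease and new merit function for nonlinear programming*, J. Optim. Theory Appl., 111 (2001), pp. 39–58.

[20] K. G. Murty and S. N. Kabadi, *Some NP-complete problems in quadratic and nonlinear programming*, Math. Programming, 39 (1987), pp. 117–129.

[21] Yu. Nesterov and B. T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., 108 (2006), pp. 177–205.

[22] C. Shen, S. Leyffer, and R. Fletcher, *A nonmonotone filter method for nonlinear optimization*, Comput. Optim. Appl., 52 (2012), pp. 583–607.

[23] S. Ulbrich, *On the superlinear local convergence of a filter-SQP method*, Math. Program., 100 (2004), pp. 217–245.

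[24] A. Wächter and L. T. Biegler, *Line search filter methods for nonlinear programming: Local convergence*, SIAM J. Optim., 16 (2005), pp. 32–48.
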